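# TIGHT SPACE BOUNDS FOR APPROXIMATE COMMON NEIGHBORS IN GRAPHS OF GIVEN MAXIMUM DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sample from which all Common Neighbors (CN) counts of a graph can be estimated is a compressed description of those counts. We determine how short any such description can be. Consider graphs with $n$ vertices and maximum degree at most $\Delta$, and require every count $c$ to be estimated with error at most $\epsilon\max\{c,\tau\}$, as in the sampling algorithms of Ribeiro (2025). For $\epsilon\le 1/4$, $\tau\le\Delta<n$ and $1\le\epsilon\tau\le10^{-6}\Delta$, we find the worst-case number of bits up to an absolute constant factor. Two further results hold in this range. First, if $\tau=\eta n$ and $\epsilon^2\eta\ge n^{-1/2}$, then reading $\Theta(\lg\Delta/(\epsilon^2\eta))$ adjacency lists is necessary and sufficient, even for adaptive algorithms. Second, as $n$ grows with the other parameters fixed, the best description is shorter than that of the graph by a factor $\epsilon\tau$, up to a relative error $O(1/(\epsilon\tau)+\epsilon\tau/\Delta)$.

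Keywords: Common Neighbors. Lower bounds. Graph sketching. Sample complexity.

## 1 INTRODUCTION

For two vertices $u,v$ of a graph, let $c(u,v)$ be the number of vertices adjacent to both. Many similarity measures for networks are functions of this count, and the table of all counts can be far larger than the graph.

Ribeiro (Ribeiro, 2025) estimates the whole table by sampling vertices, edges or wedges. His unnormalized algorithms return estimates that, with a prescribed confidence, satisfy

$$|\hat c(u,v)-c(u,v)|\le\epsilon\max\{c(u,v),\tau\}\quad\text{for all distinct }u,v. \tag{1.1}$$

For vertex sampling the threshold is $\tau=\eta n$. At constant confidence and for $\eta\le1/2$, a VC dimension argument gives a sample of size $O(\lg\Delta\cdot\ln(1/\eta)/(\epsilon^2\eta))$, which involves the maximum degree $\Delta$ but not the number $n$ of vertices. That work reports running out of memory in its experiments, and it suggests adaptive sampling and other range spaces as possible improvements.

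Whatever is sampled, and however it is processed, the information retained must determine a table satisfying (1.1). We ask how much information this is, and how much of it is due to $n$ rather than to $\Delta$.

### 1.1 OUR RESULTS

Throughout the paper we assume

$$0<\epsilon\le\tfrac14,\qquad \tau\le\Delta<n,\qquad 1\le\epsilon\tau\le10^{-6}\Delta. \tag{1.2}$$

A threshold $\tau>\Delta$ gives the same guarantee as threshold $\Delta$ with accuracy $\epsilon\tau/\Delta$. Some upper limit on $\epsilon\tau$ is needed, since a constant table suffices when $\epsilon\tau\ge\Delta/2$. We have not optimized constants. Define

$$\theta=\epsilon\tau,\quad w=\epsilon^2\tau,\quad \lambda=\min\Big\{\frac n\Delta,\frac{\Delta}{\min\{\tau,\theta^2\}}\Big\},\quad \ell=\lg(2+\lambda w),\quad p=\min\Big\{1,\frac{\ell}{w}\Big\}.$$

Let $B$ be the least number of bits from which a table satisfying (1.1) can be recovered, in the worst case over graphs with $n$ vertices and maximum degree at most $\Delta$. Our main result (Theorem 5) is

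$$B=\Theta\Big(\frac{n\Delta}{\theta}\lg\frac{2n}{\Delta}\;+\;n\Delta\,p\lg(2\lambda)\Big). \tag{1.3}$$

The lower bound allows randomization and unlimited computation. It therefore applies to every data structure that answers without access to the graph, and to every one-pass streaming algorithm that answers after the stream ends. The upper bound concerns size only, since its encoder uses the exact counts.

The first term of (1.3) pays for saying *which* pairs have many common neighbors. It is linear in $1/\epsilon$, and it is the only term whose cost per vertex is unbounded in $n$. The second term pays for the *precision* of the counts, and it carries the factor $1/\epsilon^2$ of sampling. Three consequences stand out.

- **The factor $\lg\Delta$ in the sample size is necessary.** Every adaptive algorithm must read $\Omega(np)$ adjacency lists. If $\tau=\eta n$ and $\epsilon^2\eta\ge n^{-1/2}$, the optimum is $\Theta(\lg\Delta/(\epsilon^2\eta))$ lists. Only the factor $\ln(1/\eta)$ can then be removed from Ribeiro's bound (Theorem 6).
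- **Two logarithms can multiply.** For constant $\epsilon$, $\Delta=n^{1/2}$ and $\tau=n^{1/4}$, we get $B=\Theta(n^{5/4}\lg^2n)$.
- **On very large graphs the compression ratio is about $\theta$.** As $n\to\infty$, the coefficient of $n\lg n$ in $B$ is $\Delta/(2\theta)$ up to a relative error $O(1/\theta+\theta/\Delta)$ (Theorem 7). For storing the graph itself it is $\Delta/2$.

### 1.2 RELATED WORK

The closest work is that of Alon and Klartag (Alon and Klartag, 2017). They show that storing all inner products of $n$ vectors in the unit ball of $\mathbb R^n$ to additive error $\xi$ takes $\Theta(n\lg n/\xi^2)$ bits for $n^{-0.49}\le\xi\le0.1$. They also treat smaller errors and dimensions. For additive error and $\Delta=\Theta(n)$, formula (1.3) has the same order as their bound. On sparse graphs, their result gives $\lg n$ the coefficient $(\Delta/\theta)^2$ per vertex, whereas we show that the right coefficient is $\Delta/\theta$. We borrow the idea of distinguishing many rows by a fixed family of test vectors from them and from (Larsen and Nelson, 2017).

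CN counts are frequencies of itemsets of size two. Liberty et al. (Liberty et al., 2016) prove that sampling is close to optimal for sketching itemset frequencies in unrestricted databases. Price (Price, 2014) sharpens their bound for deciding which pairs are frequent. His bound corresponds to the value $(n^2/\tau)\lg\tau$ that (1.3) takes for $\Delta=\Theta(n)$ and constant $\epsilon$. These results have no degree parameter, and disjoint copies of dense instances do not give (1.3). In the example above they give only $n^{5/4}\lg n$.

For a single intersection, Pagh et al. (Pagh et al., 2014) study the optimality of $b$-bit minwise hashing (Li and König, 2010). Related size questions have been studied for cuts (Carlson et al., 2019) and for neighborhood sizes of vertex subsets (Chierichetti et al., 2026). Our encoder uses four known ideas: vertex sampling, short hashes of sampled elements (Li and König, 2010), signed hashing (Charikar et al., 2004), and medians of independent estimates (Alon et al., 1999). To lose only a constant factor, we apply them at one scale of counts at a time and store corrections to their errors.

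We know of no earlier tight bound for all pairs in terms of the maximum degree, for either additive error or guarantee (1.1).

## 2 PRELIMINARIES

We now fix notation and collect the tools used in the proofs. We write $\lg$ for the logarithm in base two. Implied constants are absolute unless they carry a subscript.

### 2.1 GRAPH THEORY

All graphs are simple, have vertex set $V=\{1,\dots,n\}$ and have maximum degree at most $\Delta$. The neighborhood of $v$ is $N(v)$. Summing $c(u,v)$ over unordered pairs counts the wedges, of which there are at most $n\Delta^2/2$. Hence

$$\#\{\{u,v\}:c(u,v)\ge x\}\le \frac{n\Delta^2}{2x}\qquad(x>0). \tag{2.1}$$

Note that $\lambda\ge1$ and $\theta^2=w\tau$. In particular, $\lambda=\min\{n/\Delta,\Delta/\tau\}$ when $w\ge1$. Since $\lg(2+x)\le2\sqrt x$ for $x\ge1$,

$$\ell\le2\sqrt{\lambda w}\qquad\text{when } w\ge1. \tag{2.2}$$

### 2.2 SUMMARIES

**Definition 1.** *A* table *assigns a real number $\hat c(u,v)$ to each pair of distinct vertices. It is* valid *for a graph if (1.1) holds.*

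**Definition 2.** *A* summary *of size $x$ consists of an encoder, which maps a graph to $x$ bits, and a decoder, which maps those bits to a table. Both know $n,\Delta,\tau,\epsilon$, and they may share random coins. For every graph, the table must be valid with probability at least $2/3$. We write $B$ for the least size of a summary.*

**Definition 3.** *For $h\ge2$, a distribution on graphs is* $h$-hard *if every fixed table is valid with probability at most $2^{-h}$.*

**Lemma 1.** *Suppose that a procedure returns a valid table with probability at least $2/3$ on every graph. Suppose also that, for each value of its coins, it returns at most $2^x$ different tables on the support of an $h$-hard distribution. Then $x\ge h/2$. In particular, $B\ge h/2$.*

*Proof.* Some value of the coins succeeds with probability at least $2/3$ over the distribution. Thus $2^{x-h}\ge2/3$, and $x\ge h-1\ge h/2$. □

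Two counts $c,c'$ are *incompatible* if $|c-c'|>2\epsilon\max\{c,c',\tau\}$. No estimate meets (1.1) for both. In particular, $0$ is incompatible with every $c>2\theta$.

**Lemma 2.** *For $M\ge1$, a vector in $\mathbb Z^D$ of $\ell_1$ norm at most $M$ can be encoded in $O(M\lg(2+D/M))$ bits.*

*Proof.* Separating positive and negative parts shows that there are at most $\binom{2D+\lfloor M\rfloor}{\lfloor M\rfloor}$ such vectors. □

### 2.3 PROBABILISTIC TOOLS

Let $X$ be binomial. We use the following Chernoff bounds (Mitzenmacher and Upfal, 2017, Chapter 4):

- $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$;
- $\Pr(X\ge x)\le2^{-x}$ for $x\ge6\,\mathbb EX$;
- $\Pr(|X-\mathbb EX|\ge\epsilon x)\le2e^{-\epsilon^2x/3}$ for $x\ge\mathbb EX$.

We also use the *median bound* $\Pr(X\ge\lfloor\mathbb EX\rfloor)\ge1/2$ (Kaas and Buhrman, 1980).

If $Y$ is a sum of $j$ independent uniform signs, then $\mathbb EY^4\le3j^2$. The Paley–Zygmund inequality gives $\Pr(Y^2\ge j/4)\ge3/16$, and so by symmetry

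$$\Pr(Y\ge\sqrt j/2)\ge 3/32>2^{-4}. \tag{2.3}$$

A *signed hash* into $U$ buckets gives each coordinate $i$ an independent uniform bucket $f(i)$ and an independent uniform sign $\sigma_i$. It maps a 0/1 vector $x$ to the vector $y\in\mathbb Z^U$ with $y(j)=\sum_{i:f(i)=j}\sigma_ix(i)$. Clearly $\|y\|_1\le\|x\|_1$. The next lemma is standard.

**Lemma 3.** *If a signed hash maps $x,x'$ to $y,y'$, then $\langle y,y'\rangle$ has mean $\langle x,x'\rangle$ and variance at most $\frac2U\sum_{i\ne j}x(i)x'(j)$.*

*Proof.* The difference $\langle y,y'\rangle-\langle x,x'\rangle$ equals

$$\sum_{i<j}\sigma_i\sigma_j\,\mathbb 1[f(i)=f(j)]\,\big(x(i)x'(j)+x(j)x'(i)\big).$$

The terms have mean zero and are uncorrelated. The last factor lies in $\{0,1,2\}$, so its square is at most twice itself. □

## 3 LOWER BOUNDS

We construct one hard distribution for each term of (1.3). Both use the following structure.

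A *$(d,g,b)$-frame* has $d$ slots. Each slot has $g$ classes, and each class consists of $b$ vertices called *centers*. A *word* is an element of $([g]\cup\{*\})^d$. A further vertex *carries* the word $x$ if its neighbors are exactly the centers of class $x_i$ in slot $i$, for all $i$ with $x_i\ne*$. Vertices carrying $x$ and $y$ have $b\cdot\operatorname{agr}(x,y)$ common neighbors, where $\operatorname{agr}(x,y)$ counts the slots with $x_i=y_i\ne*$.

Some vertices, the *tests*, will carry fixed words. Others, the *rows*, will carry random words in $[g]^d$. Unused vertices are isolated.

### 3.1 THE COST OF IDENTIFYING THE PAIRS

**Theorem 1.** *There is an $h$-hard distribution with $h=\Omega\big(\frac{n\Delta}\theta\lg\frac{2n}\Delta\big)$.*

*Proof.* Take a frame with $b=\lfloor2\theta\rfloor+1$, $g=\lfloor4n/\Delta\rfloor$ and $d=\lfloor\Delta/(16b)\rfloor$. For each class, add a test adjacent to that class alone. Add $j=\lfloor\Delta/16\rfloor$ groups of $g$ rows. For each group and each slot, independently assign the rows to the classes by a uniform bijection.

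Centers, tests and rows each number at most $n/4$. Their degrees are $j+1$, $b$ and $db$, respectively, all at most $\Delta$.

A row and a test have $b$ common neighbors if the row is assigned to the class of the test, and none otherwise. These counts are incompatible, so a valid table determines every bijection. There are $(g!)^{jd}\ge g^{gjd/2}$ equally likely choices, and we may take $h=\frac12gjd\lg g$. □

### 3.2 THE COST OF PRECISION

In this section we assume $\theta\ge10^6$, and hence $\Delta\ge10^{12}$.

We may also assume $w\ge1$. If $w<1$, replace $(\tau,\epsilon)$ by $(\theta^2,1/\theta)$. This preserves (1.2), $\theta$, $\lambda$ and $p=1$, and it makes $w=1$. The permitted error grows from $\max\{\epsilon c,\theta\}$ to $\max\{c/\theta,\theta\}$, so a hard distribution for the new parameters is also hard for the old ones.

#### 3.2.1 Parameters

Set

$$s=\max\Big\{1,\Big\lfloor\frac1{2000\epsilon}\Big\rfloor\Big\},\quad r=\Big\lceil\frac\ell{32}\Big\rceil,\quad q=4rs^2,$$

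$$b=\Big\lfloor\frac{4\theta}{rs}\Big\rfloor+1,\quad g=\lfloor4\sqrt\lambda\rfloor,\quad d=\Big\lfloor\frac\Delta{16b}\Big\rfloor.$$

**Lemma 4.** *We have $qg\le d$, $d=\Theta(\Delta p)$ and $\lg g=\Theta(\lg(2\lambda))$.*

*Proof.* By (2.2) and $r\le\ell$,

$$16qgb\le1024\sqrt\lambda\,\theta s+512\,\lambda\sqrt w\,s^2.$$

We claim that $\sqrt\lambda\,\theta s\le\Delta/2000$ and $\lambda\sqrt w\,s^2\le\Delta/8000$. If $\epsilon\le1/2000$, both follow from $s\le1/(2000\epsilon)$, $\sqrt w\le w$ and $\lambda\tau\le\Delta$. Otherwise $s=1$. Then $\sqrt\lambda\,\theta\le\sqrt{\epsilon\theta\Delta}\le\Delta/2000$ by (1.2), and $\lambda\sqrt w\le\epsilon\Delta/\sqrt\tau\le\Delta/8000$ because $\tau\ge4\cdot10^6$.

Thus $16qgb\le\Delta$. Since $qg$ is an integer, $qg\le d$.

Finally, $s=\Theta(1/\epsilon)$ and $r=\Theta(\ell)$, so $b=\Theta(\max\{1,w/\ell\})=\Theta(1/p)$. The remaining claims follow. □

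#### 3.2.2 Separation by Random Tests

Let $\beta=q/d$, so that $\beta\le1/g\le1/4$. A *random test* $y$ has independent coordinates. Each coordinate equals each symbol of $[g]$ with probability $\beta$, and equals $*$ otherwise. We say that $y$ *separates* $x,x'\in[g]^d$ if $b\cdot\operatorname{agr}(x,y)$ and $b\cdot\operatorname{agr}(x',y)$ are incompatible.

Separation is a rare event. It is still useful because (1.1) must hold for every pair, and this is the source of the factor $\ell$.

**Lemma 5.** *If $x,x'\in[g]^d$ differ in at least $d/4$ slots, a random test separates them with probability at least $\gamma=2^{-8r-2}$.*

*Proof.* Suppose first that $s=1$, so $q=4r$. The event $\operatorname{agr}(x',y)=0$ has probability $(1-\beta)^d\ge4^{-q}=2^{-8r}$. Conditioned on it, $\operatorname{agr}(x,y)$ is binomial with mean at least $\beta d/4=r$. By the median bound, it is at least $r$ with probability at least $1/2$. The counts are then $0$ and at least $br>4\theta$, which are incompatible.

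Now let $s>1$, so $\epsilon s\le1/2000$. Reveal, for each slot, whether $y$ agrees with both words, with exactly one, or with neither. Let $J$ count the slots with exactly one agreement, and let $A$ count those with at least one. Then $J$ is binomial with mean at least $q/2=2rs^2$, and $\mathbb EA\le2q$. By the median bound and Markov's inequality, with probability at least $1/4$ we have both $J\ge rs^2$ and $A\le8q$.

Condition on such an outcome. The difference $\operatorname{agr}(x,y)-\operatorname{agr}(x',y)$ is a sum of $J$ independent uniform signs. Split them into $r$ groups of at least $s^2$ signs each. By (2.3), with probability at least $2^{-4r}$ every group has sum at least $s/2$. The counts then differ by at least $brs/2>2\theta$. Both are at most $8qb$, and

$$2\epsilon\cdot8qb=64\epsilon s\cdot brs<brs/2.$$

Hence they are incompatible. □

#### 3.2.3 The Hard Distribution

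**Theorem 2.** *If $\theta\ge10^6$, there is an $h$-hard distribution with $h=\Omega(n\Delta p\lg(2\lambda))$. On its support, the neighborhood of each vertex takes at most $2^{O(\Delta\lg(2\lambda))}$ values.*

*Proof.* Let $T=\lfloor g\Delta/16\rfloor$ and $H=\min\{\gamma T,\frac14d\lg g\}$.

We first estimate $H$. We have $\gamma\ge2^{-\ell/4-10}$ and $2^\ell\le3\lambda w\le\Delta$. Together with $\Delta\ge10^{12}$ and $d\ge qg\ge16$, this gives $H\ge8$. Moreover,

$$\gamma T=\Omega\big((\lambda w)^{-1/4}\sqrt\lambda\,\Delta\big)=\Omega\big((\lambda w)^{1/4}\Delta/w\big),\qquad d\lg g=O(\ell^2\Delta/w).$$

Since $\ell^2=O((\lambda w)^{1/4})$, we obtain $H=\Omega(d\lg g)=\Omega(\Delta p\lg(2\lambda))$.

Call a family of $T$ words *balanced* if each class is used by at most $\Delta/2$ of them. Consider $T$ independent random tests, or $T$ independent uniform words of $[g]^d$. In either case, the number using a given class is binomial with mean at most $\Delta/16$. The family is therefore unbalanced with probability at most $dg\,2^{-\Delta/2}\le\Delta^22^{-\Delta/2}\le1/4$.

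Next we fix the tests. Independent uniform words $x,x'\in[g]^d$ agree in more than $3d/4$ slots with probability at most $2^dg^{-3d/4}\le g^{-d/4}$. By Lemma 5, the probability that none of $T$ random tests separates them is at most $g^{-d/4}+e^{-\gamma T}\le2^{1-H}$. By Markov's inequality, there is a balanced family of $T$ tests for which

$$\Pr_{x,x'}(\text{no test separates }x,x')\le2^{2-H}\le2^{-H/2}. \tag{3.1}$$

A *block* consists of a $(d,g,b)$-frame, these $T$ tests, and $T$ rows. The rows carry independent uniform words, conditioned on being balanced. All degrees in a block are at most $\Delta$, and it has at most $dgb+2T\le3g\Delta/16\le n$ vertices. Our random graph consists of $\lfloor16n/(3g\Delta)\rfloor$ independent disjoint blocks, so it has $\Omega(n)$ rows.

Fix a table and a row $u$. Let $X_u$ be the set of words which, if carried by $u$, make (1.1) true between $u$ and every test of its block. No test separates two words of $X_u$. By (3.1), a uniform word lies in $X_u$ with probability at most $2^{-H/4}$. Allowing for the conditioning, the table is valid on a given block with probability at most $\frac43\,2^{-HT/4}\le2^{-HT/8}$. Multiplying over the blocks gives $h=\Omega(nH)$.

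For the last claim, a test has a fixed neighborhood and a row has at most $g^d$ possible ones. The neighborhood of a center is determined by a set of at most $\Delta$ of the $T\le g\Delta$ rows in its block, so Lemma 2 applies. □

## 4 A MATCHING SUMMARY

The summary first describes a short list containing every pair with a large count, and then refines the estimates on that list. Randomness is used only to show that good choices exist. The encoder fixes those choices and stores the resulting integer vectors, so the decoded table is always valid.

### 4.1 LOCATING THE PAIRS

**Lemma 6.** *One can describe a list of $O(n\Delta^2)$ pairs that contains every pair with $c(u,v)>\theta$. This takes no bits if $n\le\Delta^2$. Otherwise, the number of bits is*

$$O\Big(\frac{n\Delta}\theta\lg\frac{2n}\Delta+n\Delta\min\Big\{1,\frac{\lg\Delta}\theta\Big\}\lg\frac{2\Delta}\theta\Big).$$

*Proof.* If $n\le\Delta^2$, list all pairs. Otherwise put

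$$a=\min\{1,16\ln\Delta/\theta\},\qquad k=\lceil a\theta/2\rceil,\qquad U=\lceil6a\Delta^2n^{1/k}/\theta\rceil.$$

Keep each vertex independently with probability $a$, and give it an independent uniform label in $[U]$. Let $y_u\in\mathbb Z^U$ count the labels of the kept neighbors of $u$. List $\{u,v\}$ if $\sum_j\min\{y_u(j),y_v(j)\}\ge k$.

A pair with $c(u,v)>\theta$ is listed whenever at least $a\theta/2$ of its common neighbors are kept. This always happens if $a=1$. Otherwise it fails with probability at most $e^{-a\theta/8}=\Delta^{-2}$. By (2.1), at most $n/2$ such pairs are missed in expectation.

A pair with $c(u,v)=0$ is listed only if $k$ kept neighbors of $u$ can be matched to $k$ kept neighbors of $v$ with equal labels. These $2k$ vertices are distinct, so the probability is at most

$$\frac{\Delta^{2k}}{k!}\Big(\frac{a^2}U\Big)^k\le\Big(\frac{2ea\Delta^2}{\theta U}\Big)^k\le\frac1n.$$

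Also, $\mathbb E\sum_u\|y_u\|_1\le an\Delta$. By Markov's inequality, some outcome has at most $2n$ missed pairs, at most $2n$ listed pairs with count zero, and total norm at most $4an\Delta$.

Store the vectors $y_u$ jointly by Lemma 2, using $O\big(an\Delta(\lg(2\Delta/\theta)+(\lg n)/k)\big)$ bits. Add the missed pairs explicitly, using $O(n\lg n)$ bits. The stated cost follows from $a/k\le2/\theta$ and $\lg n\le2\lg(n/\Delta)$. The length of the list follows from (2.1). □

### 4.2 ESTIMATION ON A KNOWN LIST

The first estimator samples vertices and handles counts up to a scale $\mu$.

**Lemma 7.** *Let $0<\alpha\le\mu\le8\Delta$, $\nu=\alpha^2/\mu$ and $\Lambda=\min\{n/\Delta,\Delta/\mu\}$. If the decoder knows a list $P$ of pairs, then*

$$O\Big(\frac{n\Delta}\nu\,\lg(2+\Lambda)\,\lg\Big(2+\frac{\nu|P|}{n\Delta}\Big)\Big)$$

*bits determine $\min\{c(u,v),\mu\}$ to within $\alpha$ for every pair of $P$.*

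*Proof.* Draw $m=\lceil64n/\nu\rceil$ independent uniform vertices, and let $x_u\in\{0,1\}^m$ indicate the draws adjacent to $u$. Put $U=\min\{m,\lceil64\Delta^2/\alpha^2\rceil\}$. If $U=m$, let $y_u=x_u$. Otherwise, obtain all the $y_u$ from the $x_u$ by one signed hash into $U$ buckets.

For a pair with count $c$, the estimator $Z=\frac nm\langle y_u,y_v\rangle$ is unbiased. Sampling contributes at most $nc/m$ to its variance. Hashing, when used, contributes at most $2\Delta^2/U$ by Lemma 3, since $\mathbb E[x_u(i)x_v(j)]\le\Delta^2/n^2$ for $i\ne j$. Therefore

$$\operatorname{Var}(Z)\le\frac{\alpha^2}{64}\Big(\frac c\mu+2\Big).$$

Let $\bar Z$ be $Z$ clipped to $[0,\mu]$, and let $\bar c=\min\{c,\mu\}$. We claim that

$$\Pr(|\bar Z-\bar c|\ge t)\le\frac{\alpha^2}{16t^2}\qquad(t>0). \tag{4.1}$$

For $t>\mu$ the event is impossible. For $c\le\mu$, the claim follows from Chebyshev's inequality. For $c>\mu\ge t$, the event forces $|Z-c|\ge c-\mu+t\ge tc/\mu$, and Chebyshev's inequality again gives (4.1).

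Put $M=n\Delta/\nu$, and let $R$ be the least odd integer with $R\ge\lg(8+|P|/M)$. Repeat the construction $R$ times independently, and take the median of the clipped estimates. By (4.1), for each integer $j\ge1$, the median errs by at least $j\alpha$ with probability at most $2^R(16j^2)^{-R/2}=(2j)^{-R}$.

For each pair of $P$, let its *correction* $z$ be $(\bar c-\text{median})/\alpha$, rounded toward zero. Adding $z\alpha$ to the median leaves an error below $\alpha$. Moreover, $\mathbb E|z|\le\sum_{j\ge1}(2j)^{-R}\le2^{1-R}$. For some outcome, then, the vector of corrections has norm at most $2M$. By Lemma 2 it takes $O(RM)$ bits.

The vectors $y_u$ of all repetitions have total norm at most $Rm\Delta=O(RM)$ and total dimension $RnU=O(RM\Lambda)$. By Lemma 2 they take $O(RM\lg(2+\Lambda))$ bits. □

The second estimator does not sample. We need it when the required precision is too high for sampling to help.

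**Lemma 8.** *Let $\Lambda\ge\max\{1,\Delta/\theta^2\}$. If the decoder knows a list $P$ with $|P|\le n\Delta\Lambda$, then $O(n\Delta\lg(2\Lambda))$ bits determine $c(u,v)$ to within $\theta$ for every pair of $P$.*

*Proof.* Apply a signed hash into $U=\lceil\Delta\Lambda^2\rceil$ buckets to the rows of the adjacency matrix. By Lemma 3, $Z=\langle y_u,y_v\rangle$ is unbiased, with variance at most $2\Delta^2/U\le2\theta^2/\Lambda$.

Let $z$ be $(c(u,v)-Z)/\theta$ rounded toward zero. Then $|z|\le(c(u,v)-Z)^2/\theta^2$, so for some outcome the corrections have total norm at most $2n\Delta$. The vectors $y_u$ have total norm at most $n\Delta$ and total dimension $nU$. Store both by Lemma 2. □

### 4.3 ALGORITHM

Algorithm 1 visits the scales in increasing order. At each scale it settles the pairs with small counts, and (2.1) limits the number that remain. The decoder follows the same steps from the stored bits.

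**Algorithm 1:** SummarizeCN$(G,\Delta,\tau,\epsilon)$

**input:** Graph $G$, degree bound $\Delta$, threshold $\tau$, accuracy $\epsilon$
**output:** A description of a valid table $\hat c$

1. Describe the list $P$ of Lemma 6, and set $\hat c=0$ outside $P$.
2. **for** $\mu=4\theta,8\theta,16\theta,\dots$ with $\mu\le8\Delta$ **do**
   - Set $\alpha\leftarrow\epsilon\max\{\tau,\mu\}/8$.
   - Describe the estimates of Lemma 7 for $P$, $\mu$ and $\alpha$.
   - For each pair with estimate below $\mu/2$, set $\hat c$ to that estimate and remove the pair from $P$.

**Theorem 3.** *Let $\lambda_0=\min\{n/\Delta,\Delta/\tau\}$ and $F=\frac{n\Delta}w\lg(2\lambda_0)\lg(2+\lambda_0w)$. Algorithm 1 describes a valid table in $O\big(\frac{n\Delta}\theta\lg\frac{2n}\Delta+F\big)$ bits.*

*Proof.* A pair outside the initial list has $c\le\theta$, so the estimate $0$ is valid.

At every scale, $\alpha\le\mu/32$. A removed pair thus has $c<\mu$ and error at most $\alpha$, while a remaining pair has $c>\mu/4$. At the first scale, $\mu\le\tau$ and $\alpha=\theta/8$. At each later scale, all listed pairs have $c>\mu/8$, so $\alpha\le\epsilon\max\{c,\tau\}$. The last scale exceeds $4\Delta$, so no pair remains after it. Hence the table is valid.

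To bound the cost of scale $\mu$, put $\rho=\max\{\mu/\tau,\tau/\mu\}$. In Lemma 7 we have $\nu=\rho w/64$ and $\Lambda\le\rho\lambda_0$. After the first scale, (2.1) gives

$$\frac{|P|}{n\Delta}\le\min\Big\{\frac n\Delta,\frac{4\Delta}\mu\Big\}\le4\rho\lambda_0.$$

At the first scale, $|P|/(n\Delta)=O(\min\{n/\Delta,\Delta\})=O(\lambda_0\tau)$ and $\tau=16\rho^2w$. In both cases the last logarithm in Lemma 7 is $O(\lg(2\rho)\lg(2+\lambda_0w))$. The scale therefore costs $O(F\lg^2(2\rho)/\rho)$ bits. The values $\rho\ge1$ lie in at most two geometric progressions of ratio $2$, so these costs sum to $O(F)$.

It remains to bound the second term of Lemma 6. This term occurs only for $n>\Delta^2$, in which case $\lambda_0=\Delta/\tau$. Substituting $1/\theta=\epsilon/w$, $\Delta=\lambda_0w/\epsilon^2$ and $\Delta/\theta=\lambda_0/\epsilon$ bounds it by $O(F\epsilon\lg^2(1/\epsilon))=O(F)$. □

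**Theorem 4.** *Every graph has a valid table described by $O\big(\frac{n\Delta}\theta\lg\frac{2n}\Delta+n\Delta p\lg(2\lambda)\big)$ bits.*

*Proof.* If $p<1$, then $w>1$ and $\lambda=\lambda_0$, so Theorem 3 is the claim. If $p=1$ and $\lambda=n/\Delta$, store the adjacency matrix by Lemma 2.

We are left with $p=1$ and $\lambda=\Delta/\kappa$, where $\kappa=\min\{\tau,\theta^2\}$. Here we achieve error at most $\theta$ on all pairs. Put $\tau'=\kappa/\lambda=\Delta/\lambda^2$.

Suppose that $\tau'\ge4\theta$. Apply Theorem 3 with threshold $\tau'$ and accuracy $\theta/\tau'\le1/4$. Its parameters satisfy $w'=\theta^2/\tau'\ge\lambda$ and $\lambda_0'\le\lambda^2$. Hence $\lg(2+\lambda_0'w')/w'=O(1)$, and its term $F$ is $O(n\Delta\lg(2\lambda))$.

A pair with estimate below $\tau'/2$ has $c\le\tau'$, so its error is at most $\theta$. Every other pair has $c\ge\tau'/4$, and by (2.1) there are at most $2n\Delta\lambda^2$ of these. Since $\Delta/\theta^2\le\lambda$, Lemma 8 with $\Lambda=2\lambda^2$ handles them.

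Suppose instead that $\tau'<4\theta$. Since $w\le\ell$, inequality (2.2) gives $\max\{1,w\}\le4\lambda$. Therefore

$$\theta^2=\max\{1,w\}\,\kappa\le4\lambda^2\tau'<16\lambda^2\theta.$$

It follows that $\Delta=\lambda^2\tau'<64\lambda^4$. Use Lemma 6, and then Lemma 8 with $\Lambda=\Theta(\Delta)$. Beyond the first term of Lemma 6, the cost is $O(n\Delta\lg\Delta)=O(n\Delta\lg(2\lambda))$. □

## 5 TIGHT BOUNDS

We now combine the two sides and derive the consequences for sampling.

### 5.1 SUMMARY SIZE

**Theorem 5.** *Under (1.2),*

$$B=\Theta\Big(\frac{n\Delta}{\theta}\lg\frac{2n}{\Delta}+n\Delta\,p\lg(2\lambda)\Big).$$

*Proof.* The upper bound is Theorem 4. By Lemma 1, Theorem 1 gives the first term of the lower bound, and Theorem 2 gives the second when $\theta\ge10^6$. When $\theta<10^6$, the second term is at most a constant times the first, since $p\le1$ and $\lambda\le n/\Delta$. □

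Taking $\tau=\Delta$ and $\epsilon=\theta/\Delta$ gives purely additive error, which is the guarantee of Ribeiro's normalized algorithms after rescaling.

**Corollary 1.** *For $1\le\theta\le10^{-6}\Delta$ and $\Delta<n$, the number of bits needed to store all CN counts to additive error $\theta$ is*

$$\Theta\Big(\frac{n\Delta}\theta\lg\frac{2n}\Delta\Big)+\begin{cases}\Theta\Big(n\Delta\lg\Big(2\min\Big\{\dfrac n\Delta,\dfrac\Delta{\theta^2}\Big\}\Big)\Big)&\text{if }\theta\le\sqrt\Delta,\\[3mm]\Theta\Big(\dfrac{n\Delta^2}{\theta^2}\lg\dfrac{2\theta^2}\Delta\Big)&\text{if }\theta\ge\sqrt\Delta.\end{cases}$$

For example, let $n$ be bounded by a fixed power of $\Delta$. Then an additive error as large as $\Delta^{0.49}$ saves at most a constant factor over storing the whole graph.

### 5.2 SAMPLE COMPLEXITY

A *list-reading algorithm* knows $n,\Delta,\tau,\epsilon$ and learns about the graph only by choosing vertices, adaptively, and receiving their neighborhoods. It may use any estimator, and it must return a valid table with probability at least $2/3$. Vertex sampling (Ribeiro, 2025, Algorithm 5), run with the bound $\Delta$, is such an algorithm.

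**Theorem 6.** *Under (1.2), every list-reading algorithm reads $\Omega(np)$ neighborhoods in the worst case. If moreover $\tau=\eta n$ and $\epsilon^2\eta\ge n^{-1/2}$, the optimal number is $\Theta(\lg\Delta/(\epsilon^2\eta))$.*

*Proof.* Suppose that the algorithm reads at most $m$ neighborhoods, and fix its coins.

If $\theta\ge10^6$, it returns at most $2^{O(m\Delta\lg(2\lambda))}$ tables on the distribution of Theorem 2. Lemma 1 gives $m=\Omega(np)$. If $\theta<10^6$, it returns at most $2^{O(m\Delta\lg(2n/\Delta))}$ tables by Lemma 2. Theorem 1 and Lemma 1 then give $m=\Omega(n)$.

Under the additional assumptions, $\sqrt n\le w\le\lambda w\le\Delta$. Thus $\ell$, $\lg\Delta$ and $\lg n$ have the same order, and $np=\Theta(\lg\Delta/(\epsilon^2\eta))$. Conversely, with $m$ uniform vertex samples, the scaled frequency of a fixed pair violates (1.1) with probability at most $2e^{-\epsilon^2\eta m/3}$. By a union bound, $m=O(\lg n/(\epsilon^2\eta))$ suffices. □

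In the setting of the second statement, storing the sampled neighborhoods takes $O(n\Delta p\lg(2n/\Delta))$ bits. If also $\Delta^2\ge n\tau$, then $\lambda=n/\Delta$. By Theorem 5, a plain vertex sample is then within a constant factor of the smallest possible summary.

### 5.3 THE LEADING CONSTANT FOR LARGE GRAPHS

**Theorem 7.** *Fix $\Delta,\tau,\epsilon$ as in (1.2), and put $k=\lfloor2\theta\rfloor+1$. As $n\to\infty$,*

$$\frac{k+1}{k+2}\Big\lfloor\frac\Delta{k+1}\Big\rfloor\,n\lg n-O_\Delta(n)\;\le\;B\;\le\;\frac\Delta k\,n\lg n+O_\Delta(n).$$

*Both coefficients equal $\frac\Delta{2\theta}\big(1+O(\frac1\theta+\frac\theta\Delta)\big)$.*

*Proof.* For the lower bound, leave at most $k+1$ vertices isolated, so that the number of remaining vertices is divisible by $k+2$. Take $\lfloor\Delta/(k+1)\rfloor$ independent uniform partitions of these vertices into parts of size $k+2$, and turn every part into a clique. The union has maximum degree at most $\Delta$. By Stirling's formula, the logarithm of the number of choices for one partition is $\frac{k+1}{k+2}n\lg n-O_\Delta(n)$.

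Fix a table that is valid for some outcome, and let $Q$ be the graph of pairs with $\hat c>\theta$. Every pair of $Q$ has a common neighbor in that outcome, so $Q$ has maximum degree at most $\Delta^2$.

Two vertices in a common part have at least $k>2\theta$ common neighbors. So whenever the table is valid, every part is a clique of $Q$. At most $(\Delta^2+1)^n$ partitions have this property, since a partition is determined by naming, for each vertex, the least member of its part. The lower bound follows from the inequality $B\ge h-1$ in the proof of Lemma 1.

For the upper bound, give each vertex an independent uniform label in $[\lceil n^{1/k}\rceil]$. For each vertex, store the multiset of labels of its neighbors. This takes $\frac\Delta kn\lg n+O_\Delta(n)$ bits. List a pair if its two multisets share at least $k$ elements, counted with multiplicity.

Every pair with $c\ge k$ is listed. As in Lemma 6, a pair with $c=0$ is listed with probability at most $\Delta^{2k}/n$. For some labeling the list therefore has $O_\Delta(n)$ pairs, and their exact counts take $O_\Delta(n)$ further bits. Every unlisted pair has $c\le2\theta$, so the estimate $\theta$ is valid for it. □

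## 6 CONCLUSION

Within the range (1.2), we determined up to a constant factor the number of bits needed to estimate all CN counts. The answer limits what adaptive sampling and new range spaces can achieve. For fixed $\epsilon$ and $\eta$ in this range and large $n$, no algorithm reads asymptotically fewer neighborhoods than uniform vertex sampling. If in addition $\Delta^2\ge n\tau$, no summary of any kind is smaller than that sample by more than a constant factor. On very large sparse graphs the main cost is instead that of identifying the pairs, and it is linear in $1/\epsilon$.

Two questions remain open. One is whether a summary of optimal size can be built in the running time of the sampling algorithms, without computing exact counts. The other is the exact coefficient in Theorem 7 for small $\theta$.
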